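# A Short Proof of the Gateaux Derivative Characterization of the Core of Continuous Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marinacci and Montrucchio showed that the core of a bounded, continuous and supermodular game on a standard Borel space is the weak\*-closed convex hull of the Gateaux derivatives of its Choquet integral at the bounded injective measurable functions. We give a short proof of their theorem in full, including the existence of the derivatives and the criterion for attainment. Beyond basic integration theory, it uses only the Hahn–Banach theorem and Lusin's continuity theorem.

MSC (2020): Primary 91A12; Secondary 28A12, 49J50

## 1 Introduction

The core of a finite convex game is the convex hull of its marginal vectors, one for each ordering of the players (Shapley, 1971). Marinacci and Montrucchio (2002, 2004) extended this description to infinite games, with injective functions in place of orderings and derivatives of the Choquet integral in place of marginal vectors. Their main theorem says that a bounded, continuous and supermodular game $\nu$ on a standard Borel space satisfies

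$$core(\nu)=\overline{co}^{w^*}\{D\nu(X): X \text{ bounded, measurable and injective}\}.$$

We write MM for the 2002 paper, to which all our comparisons refer.

The proof in MM works with superdifferentials and imports three substantial results. The first provides a core element that agrees with $\nu$ on a given chain. The second is a theorem of Mackey (1957) from descriptive set theory, which gives uniqueness of the supergradient at an injective function. The third is a representation theorem of Jofré and Thibault (1990) from nonsmooth analysis, which recovers the core from the derivatives.

The proof below needs none of the three. It starts from the following observation. If $g:\mathbb R\to\mathbb R$ is Lipschitz and $t$ is small, then $X+t\,g\circ X$ and $X-t\,g\circ X$ are comonotonic, so that

$$\nu(X+t\,g\circ X)+\nu(X-t\,g\circ X)=2\nu(X). \tag{1}$$

Thus $\nu$ has no kink at $X$ in the direction $g\circ X$. The size of the kink is a seminorm in the direction. When $X$ is injective, the continuity of $\nu$ and Lusin's theorem force this seminorm to vanish everywhere, which gives differentiability. The core is then recovered from a one-line estimate and a separation argument.

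The closest other works we know are El Kaabouchi (1994) and Hattori (2025), both of which concern monotone set functions. We return to them in the Concluding Remarks.

Section 2 fixes notation and Section 3 states the results. Section 4 discusses earlier work, and Section 5 gives the proofs. These include the classical properties of the Choquet integral that MM take as known.

## 2 Preliminaries

Let $\Sigma$ be a $\sigma$-algebra on a non-empty set $\Omega$. We write $B(\Sigma)$ for the bounded measurable real functions with the supremum norm, and $BI(\Sigma)$ for the injective ones. The dual of $B(\Sigma)$ is the space $ba(\Sigma)$ of bounded charges, under the pairing $\langle Y,m\rangle=\int Y\,dm$.

### 2.1 Set Functions and Cores

A *game* is a map $\nu:\Sigma\to\mathbb R$ with $\nu(\varnothing)=0$. It need not be positive or monotone. We call it

- *bounded* if $M:=\sup_{A\in\Sigma}|\nu(A)|$ is finite;
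- *continuous* if $A_n\downarrow\varnothing$ implies $\nu(A_n)\to0$ and $\nu(A_n^c)\to\nu(\Omega)$;
- *supermodular*, or *convex*, if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for all $A,B\in\Sigma$.

Its core is the convex and weak\*-closed set

$$core(\nu)=\{m\in ba(\Sigma): m(\Omega)=\nu(\Omega)\text{ and } m(A)\ge\nu(A)\text{ for all }A\in\Sigma\}.$$

### 2.2 Choquet Integrals and Derivatives

The Choquet integral of $X\in B(\Sigma)$ is

$$\nu(X)=\int_0^\infty\nu(X\ge t)\,dt+\int_{-\infty}^0[\nu(X\ge t)-\nu(\Omega)]\,dt .$$

Directly from this formula, $\nu(1_A)=\nu(A)$, $|\nu(X)|\le3M\|X\|$, and $\nu(aX+c)=a\nu(X)+c\nu(\Omega)$ for $a\ge0$ and $c\in\mathbb R$. For a charge $m\in ba(\Sigma)$ the formula returns $\langle X,m\rangle$. Comparing integrands therefore gives

$$\langle Y,m\rangle\ge\nu(Y)\qquad\text{for all } m\in core(\nu),\ Y\in B(\Sigma). \tag{2}$$

Two functions are *comonotonic*, written $X\sim Y$, if $[X(\omega)-X(\omega')][Y(\omega)-Y(\omega')]\ge0$ for all $\omega,\omega'$. On $BI(\Sigma)$ this means that they order $\Omega$ in the same way, so $\sim$ is an equivalence relation there.

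The next lemma is standard. See Choquet (1953), Schmeidler (1986) and, for non-monotone games, Lovász (2023).

**Lemma 1** *Let $\nu$ be a bounded and supermodular game, and let $X,Y\in B(\Sigma)$. Then $t\mapsto\nu(X\ge t)$ has bounded variation, so $\nu(X)$ is well defined. Moreover:*

*(i) $\nu(X+Y)\ge\nu(X)+\nu(Y)$, with equality if $X\sim Y$;*

*(ii) $|\nu(X)-\nu(Y)|\le3M\|X-Y\|$.*

In particular, $\nu$ is concave on $B(\Sigma)$. It is *Gateaux differentiable* at $X$, with derivative $D\nu(X)\in ba(\Sigma)$, if

$$\lim_{t\downarrow0}\frac{\nu(X+tY)-\nu(X)}t=\langle Y,D\nu(X)\rangle\qquad\text{for all }Y\in B(\Sigma).$$

### 2.3 Borel Spaces and a Theorem of Lusin

When $(\Omega,\Sigma)$ is a standard Borel space, we identify it with a Borel subset of a Polish space, carrying its Borel sets. We need two facts about such a space.

First, there is an injective measurable function $Z:\Omega\to[0,1)$. Indeed, if $(U_n)_{n\ge1}$ is a base of open sets, we may take $Z=\sum_n3^{-n}1_{U_n}$.

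The second fact is the textbook continuity theorem (see, e.g., Kechris, 1995, Theorems 17.11 and 17.12).

**Theorem 2 (Lusin)** *Let $\lambda$ be a finite positive Borel measure on a Borel subset $\Omega$ of a Polish space, and let $X:\Omega\to\mathbb R$ be Borel. For every Borel set $A\subseteq\Omega$ and every $\varepsilon>0$, there is a compact set $K\subseteq A$ such that $\lambda(A\setminus K)<\varepsilon$ and $X|_K$ is continuous.*

## 3 General Results

Both results in this section are due to MM. The first supplies the derivatives and corresponds to their Theorem 5.

**Theorem 3** *Suppose that $\nu$ is a bounded, continuous and supermodular game on a standard Borel space. Then its Choquet integral is Gateaux differentiable at every $X\in BI(\Sigma)$. Moreover, $D\nu(X)\in core(\nu)$ and $\langle X,D\nu(X)\rangle=\nu(X)$.*

The second is their main result, Theorem 7.

**Theorem 4** *Suppose that $\nu$ is a bounded, continuous and supermodular game on a standard Borel space. For $X\in BI(\Sigma)$, the derivative $D\nu(X)$ depends only on the $\sim$-class of $X$, and*

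$$core(\nu)=\overline{co}^{w^*}\{D\nu(X):X\in BI(\Sigma)/\sim\}. \tag{3}$$

*Furthermore, every $Y\in B(\Sigma)$ satisfies*

$$\nu(Y)=\inf\{\langle Y,D\nu(X)\rangle:X\in BI(\Sigma)/\sim\}. \tag{4}$$

*The infimum is attained if and only if $\nu(X+Y)=\nu(X)+\nu(Y)$ for some $X\in BI(\Sigma)$.*

## 4 Concluding Remarks

**1.** The argument departs from MM in two places.

For differentiability, MM compare two supergradients on the level sets of $X$, discard a countable set of exceptional levels, extract a countable separating family, and apply Mackey's theorem. Our argument also ends by showing that a signed measure is zero. However, Eq. (1) says at once that this measure annihilates every Lipschitz function of $X$. Approximation by compact sets then suffices, and we never need to know that $X$ generates $\Sigma$.

For the representation, MM describe every superdifferential through the Jofré–Thibault theorem and then specialize to the origin. We prove (4) directly and deduce (3) from it. No core element has to be constructed beforehand, and the non-emptiness of the core is a consequence.

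**2.** As MM report, El Kaabouchi (1994) represented the core of a Choquet capacity of order 2 on a compact metric space through measures attached to injective Borel functions. Hattori (2025) uses measure extension to attach an extremal measure to each chain that generates $\Sigma$. He then represents monotone continuous submodular functions, and their Choquet integrals, through these measures. The generating property is a hypothesis there, so applying his construction to an arbitrary injective function would again call for a theorem like Mackey's.

**3.** Several ingredients are borrowed.

- Approximating by a simple function plus a small injective one is the idea of Lemma 23 in MM.
- Testing the differentiability of a concave function by symmetric differences, and invoking Hahn–Banach when it fails, are standard devices (see Phelps, 1993).
- The link between comonotonic pairs and Lipschitz functions of their sum is well known (see Denneberg, 1994).
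- The fact that an injective measurable map distinguishes Radon measures is classical (see Schwartz, 1973).
- The proof of Lemma 1 combines the telescoping argument of Shapley (1971) with the usual reduction to integer values, found for instance in Alfonsi (2015). We claim no novelty for it.

## 5 Proofs

### 5.1 Proof of Lemma 1

Take $A\in\Sigma$ and a chain $\Omega=E_0\supseteq\dots\supseteq E_n=\varnothing$ in $\Sigma$. Supermodularity, applied to $E_k$ and $A\cap E_{k-1}$, gives

$$\sum_{k=1}^n\big[\nu(E_k\cup(A\cap E_{k-1}))-\nu(E_k)\big]\ \ge\ \sum_{k=1}^n\big[\nu(A\cap E_{k-1})-\nu(A\cap E_k)\big]=\nu(A). \tag{5}$$

Equality holds if $A$ is comparable under inclusion with every $E_k$.

Put $\delta_k=\nu(E_{k-1})-\nu(E_k)$, and let $A$ be the union of the sets $E_{k-1}\setminus E_k$ with $\delta_k<0$. By (5), the negative $\delta_k$ add up to at least $-M$. Since $\sum_k\delta_k=\nu(\Omega)$, we get $\sum_k|\delta_k|\le3M$. This proves bounded variation.

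Next, let $U,V\in B(\Sigma)$ take non-negative integer values, so that $\nu(U)=\sum_{k\ge1}\nu(U\ge k)$. With $E_k=\{U\ge k\}$, Eq. (5) reads $\nu(U+1_A)\ge\nu(U)+\nu(A)$. Adding the indicators of $\{V\ge1\},\{V\ge2\},\dots$ one at a time yields

$$\nu(U+V)\ge\nu(U)+\nu(V).$$

If $U\sim V$, every step is an equality, because $\{V\ge j\}$ is comparable with each upper level set of $U+\min(V,j-1)$.

In general, after adding constants we may assume $X,Y\ge0$. Then $\nu(\lfloor nX\rfloor)/n$ is a Riemann sum converging to $\nu(X)$. Since $\lfloor n(X+Y)\rfloor-\lfloor nX\rfloor-\lfloor nY\rfloor$ is an indicator function,

$$\nu(\lfloor n(X+Y)\rfloor)\ge\nu(\lfloor nX\rfloor)+\nu(\lfloor nY\rfloor)-M.$$

Dividing by $n$ and letting $n\to\infty$ proves the inequality in (i). Hence $\nu(X)-\nu(Y)\ge\nu(X-Y)\ge-3M\|X-Y\|$, and (ii) follows by symmetry. Finally, $X\sim Y$ implies $\lfloor nX\rfloor\sim\lfloor nY\rfloor$, and by (ii) the equality for these functions passes to the limit. ■

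### 5.2 Proof of Theorem 3

Fix $X\in BI(\Sigma)$. The quotient $[\nu(X+tY)-\nu(X)]/t$ increases as $t\downarrow0$, by concavity. By Lemma 1 it lies between $\nu(Y)$ and $3M\|Y\|$. It therefore has a limit $d(Y)$, with

$$\nu(Y)\le d(Y)\le3M\|Y\|.$$

The functional $d$ is concave and positively homogeneous, hence superadditive. Thus

$$\kappa(Y)=-d(Y)-d(-Y)$$

is a seminorm, and $\kappa(Y)\le-\nu(Y)-\nu(-Y)\le6M\|Y\|$.

We claim that $\kappa=0$. By the Hahn–Banach theorem, it is enough to show that every $\mu\in ba(\Sigma)$ with $|\langle\cdot,\mu\rangle|\le\kappa$ is zero. Such a $\mu$ is countably additive, because $\nu$ is continuous and

$$|\mu(A)|\le-\nu(1_A)-\nu(-1_A)=\nu(\Omega)-\nu(A)-\nu(A^c).$$

If $g:\mathbb R\to\mathbb R$ is Lipschitz and $t>0$ is small, both maps $s\mapsto s\pm tg(s)$ are non-decreasing. Hence $X+t\,g\circ X\sim X-t\,g\circ X$, and Lemma 1 gives Eq. (1). It follows that $\kappa(g\circ X)=0$, and so $\langle g\circ X,\mu\rangle=0$.

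Now let $K$ be a non-empty compact set with $X|_K$ continuous, and consider the Lipschitz functions

$$g_n(s)=\max\{0,\,1-n\operatorname{dist}(s,X(K))\}.$$

Since $X(K)$ is closed and $X$ is injective, $g_n\circ X\downarrow1_K$. Dominated convergence gives $\mu(K)=0$. By Theorem 2 with $\lambda=|\mu|$, we conclude that $\mu(A)=0$ for every $A\in\Sigma$. This proves the claim.

So $d$ is odd as well as superadditive and positively homogeneous. It is therefore linear and, being bounded, it is the Gateaux derivative $D\nu(X)$. Finally, $d(1_A)\ge\nu(A)$, while $d(1_\Omega)=\nu(\Omega)$ and $d(X)=\nu(X)$ by the definition of $d$. ■

### 5.3 Proof of Theorem 4

We prove (4) and (3) with $X$ ranging over all of $BI(\Sigma)$, and pass to classes in the last step.

**Step 1: Eq. (4).** For $X\in BI(\Sigma)$ and $Y\in B(\Sigma)$, Theorem 3, Eq. (2) and Lemma 1 give

$$\nu(Y)\le\langle Y,D\nu(X)\rangle=\nu(X)-\langle X-Y,D\nu(X)\rangle\le\nu(X)-\nu(X-Y)\le\nu(Y)+6M\|X-Y\|.$$

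Take $X=(\lfloor nY\rfloor+Z)/n$, with $Z$ as in Section 2.3. This function is injective, because $Z$ is the fractional part of $nX$. Since $\|X-Y\|\le1/n$, Eq. (4) follows.

**Step 2: Eq. (3).** By Theorem 3, the core contains the weak\*-closed convex hull of the derivatives. Suppose that some $m\in core(\nu)$ lies outside this hull. The separation theorem gives $Y\in B(\Sigma)$ with

$$\langle Y,m\rangle<\inf_{X\in BI(\Sigma)}\langle Y,D\nu(X)\rangle=\nu(Y),$$

which contradicts (2).

**Step 3: attainment.** For $X\in BI(\Sigma)$, the function $\varphi(t)=\nu(X+tY)-\nu(X)-t\nu(Y)$ is concave and non-negative on $[0,\infty)$, and $\varphi(0)=0$. For such a function, each of the conditions $\varphi'_+(0)=0$ and $\varphi(1)=0$ is equivalent to $\varphi\equiv0$. Hence

$$\langle Y,D\nu(X)\rangle=\nu(Y)\iff\nu(X+Y)=\nu(X)+\nu(Y), \tag{6}$$

which is the stated criterion.

**Step 4: classes.** Let $X\sim X'$ in $BI(\Sigma)$. By Lemma 1 and (6), $\langle X',D\nu(X)\rangle=\nu(X')$. Then (2) gives

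$$\nu(X'+tY)-\nu(X')\le t\langle Y,D\nu(X)\rangle\qquad\text{for all }Y\in B(\Sigma),\ t>0.$$

Thus $\langle Y,D\nu(X')\rangle\le\langle Y,D\nu(X)\rangle$ for all $Y$. Replacing $Y$ by $-Y$ shows that $D\nu(X')=D\nu(X)$. ■

## References

[1] A. Alfonsi, A simple proof for the convexity of the Choquet integral, arXiv:1501.01453, 2015.

[2] G. Choquet, Theory of capacities, *Annales de l'Institut Fourier* 5, 131–295, 1953.

[3] D. Denneberg, *Non-Additive Measure and Integral*, Kluwer, Dordrecht, 1994.

[4] A. El Kaabouchi, Mesures dominées par une capacité alternée d'ordre 2, *Proceedings of the American Mathematical Society* 121, 823–832, 1994.

[5] T. Hattori, Choquet integration with submodular function on measurable space with sigma-algebra generating chain, arXiv:2509.11033, 2025.

[6] A. Jofré and L. Thibault, D-representation of subdifferentials of directionally Lipschitz functions, *Proceedings of the American Mathematical Society* 110, 117–123, 1990.

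[7] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[8] L. Lovász, Submodular setfunctions on sigma-algebras, version 2, arXiv:2302.04704, 2023.

[9] G. W. Mackey, Borel structure in groups and their duals, *Transactions of the American Mathematical Society* 85, 134–165, 1957.

[10] M. Marinacci and L. Montrucchio, A characterization of the core of convex games through Gateaux derivatives, ICER Working Paper 18/2002, 2002. Journal version: *Journal of Economic Theory* 116, 229–248, 2004.

[11] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Mathematics 1364, Springer, 1993.

[12] D. Schmeidler, Integral representation without additivity, *Proceedings of the American Mathematical Society* 97, 255–261, 1986.

[13] L. Schwartz, *Radon Measures on Arbitrary Topological Spaces and Cylindrical Measures*, Oxford University Press, London, 1973.

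[14] L. S. Shapley, Cores of convex games, *International Journal of Game Theory* 1, 11–26, 1971.
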